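# Permutation mixtures: A determinant formula for the error of the i.i.d. approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far a shuffled sample, with one observation from each of $n$ given distributions, is from an i.i.d. sample of their average. For every $n$ and every choice of distributions, the Kullback–Leibler divergence and $\log(1+\chi^2)$ both equal one explicit log-determinant. The additive error is at most a constant times one plus the $\chi^2$-information of a single observation. This supplies the general finite-sample lower bound missing from earlier work, and halves the exponent in the known spectral upper bound. We also close the remaining gaps in the known rates for Gaussian location and scale families. In the plane, the answer is governed by the total topographic prominence of a log-density.

**Keywords:** mixture models, mean-field approximation, empirical Bayes, permanents.

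## 1 Introduction

Mixture models are usually analyzed as if the latent labels were independent. In empirical Bayes, competitive distribution estimation and shuffled data, the collection of labels is fixed and only their order is random. Given distributions $P_1,\dots,P_n$, the two models are

$$
\mathbb P=\frac1{n!}\sum_{\pi\in S_n}\bigotimes_{i=1}^nP_{\pi(i)},\qquad \mathbb Q=\bar P^{\otimes n},\qquad \bar P=\frac1n\sum_{a=1}^nP_a .
$$

The first is called a *permutation mixture*, and the second is its mean-field approximation. Han and Niles-Weed (2024) showed that $\chi^2(\mathbb P\|\mathbb Q)$ is often bounded independently of $n$. The sharpest bounds since then are those of Liang and Han (2026), and they leave two questions unresolved.

The first is the size of the divergence for a given instance. Their general lower bound concerns a supremum over $n$, and they point out that they lack a counterpart at finite $n$. The second concerns the basic examples. For the worst case of $\log(1+\chi^2)$ over $n$ and $P_1,\dots,P_n$, the bounds compare as follows.

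| Family | Liang and Han (2026, Cor. 1.6) | This paper |
|---|---|---|
| $\mathcal N(\theta,I_2)$, $\lVert\theta\rVert\le\mu$ | $\Omega(\mu^2)$, $O(\mu^2\log\mu)$ | $\Theta(\mu^2)$ |
| $\mathcal N(\theta,I_d)$, $\lVert\theta\rVert\le\mu$, $d\ge3$ | $\Omega(\mu^d)$, $O(\mu^d\log\log\mu)$ | $\Theta(\mu^d)$ |
| $\mathcal N(0,\sigma^2)$, $\lvert\log\sigma\rvert\le\mu$ | $\Omega(\mu)$, $O(\mu\log\mu)$ | $\Theta(\mu)$ |

We answer both questions.

**Our contributions**

- We give a two-sided determinant formula for $\mathrm{KL}(\mathbb P\|\mathbb Q)$ and $\log(1+\chi^2(\mathbb P\|\mathbb Q))$, with no assumptions on the components (Section 2).
- We bound the determinant through the geometry of the family, removing a $\log\log$ term from the best general bound (Section 3).
- We find the worst-case order of both divergences for the Gaussian families, jointly in $n$ and $\mu$ (Section 4), and apply it to compound decisions (Section 5).

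Complete proofs are in the appendices.

### 1.1 Related work

The comparison of $\mathbb P$ with $\mathbb Q$ originates in compound decision theory (Hannan and Robbins, 1955; Greenshtein and Ritov, 2009). Bounds independent of $n$ were found in special cases by Ding (2022) and Tang and Polyanskiy (2023). Han and Niles-Weed (2024) expressed the $\chi^2$ divergence as a permanent and bounded it using complex Gaussian vectors. Our upper bound starts from their representation. Liang and Han (2026) combined that bound with higher-order Cheeger inequalities, and proved a lower bound by a limiting saddle-point analysis. An asymptotic determinant approximation to permanents of doubly stochastic matrices is due to McCullagh (2014).

Our lower bound uses a Fourier argument in the style of Esseen (1966) and the chaining method for small balls of Talagrand (1993). Its localized test functions resemble those of Lee, Oveis Gharan and Trevisan (2014). Counting level curves by their curvature goes back to Kronrod (1950); see also Polterovich and Sodin (2007).

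### 1.2 The overlap matrix

Throughout, $n\ge2$, and $C,c>0$ are absolute constants that may change from line to line. Subscripts indicate dependence on a parameter. Let $p_a$ be the density of $P_a$ with respect to a common measure. Put $f=\sum_ap_a$, and let $s(y)=(p_a(y)/f(y))_{a\le n}$ be the vector of responsibilities. The *overlap matrix* is

$$
A_{ab}=\int f\,s_as_b .
$$

It is positive semidefinite and doubly stochastic, with eigenvalues $1=\lambda_1\ge\dots\ge\lambda_n\ge0$. Its trace satisfies

$$
T:=\operatorname{tr}A=1+\frac1n\sum_a\chi^2(P_a\|\bar P),\qquad 1\le T\le\min\Big\{n,\int\max_ap_a\Big\}.\tag{1}
$$

Thus $T-1$ is the $\chi^2$-information that one observation carries about its label. The matrix $L=I-A$ is a graph Laplacian. For $z\in\mathbb C^n$ and $u\in\mathbb R^n$,

$$
z^*Lz=\frac12\sum_{a,b}A_{ab}|z_a-z_b|^2,\qquad u^\top Lu=\min_\psi\sum_a\int(u_a-\psi)^2\,dP_a,\tag{2}
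$$

and the minimum is attained at $\psi=\langle u,s\rangle$. Han and Niles-Weed (2024) showed that

$$
1+\chi^2(\mathbb P\|\mathbb Q)=\frac{n^n}{n!}\operatorname{per}A\le\prod_{i\ge2}\frac1{1-\lambda_i}.\tag{3}
$$

Since $\operatorname{per}A\le1$, we always have $\log(1+\chi^2)\le n$.

## 2 A determinant as a substitute for the divergence

In this section we state the main result. Let $D=\operatorname{diag}(A_{11},\dots,A_{nn})$, and define

$$
M=L+D,\qquad \Lambda=-\frac12\log\big(n\det M\big).
$$

The matrix $M$ is the identity minus the off-diagonal part of $A$. It satisfies $0\prec M\preceq2I$.

**Theorem 1.** *For all $n$ and all $P_1,\dots,P_n$,*

$$
\Lambda-CT\ \le\ \mathrm{KL}(\mathbb P\|\mathbb Q)\ \le\ \log\big(1+\chi^2(\mathbb P\|\mathbb Q)\big)\ \le\ \Lambda+CT .
$$

The components may be mutually singular, and their multiplicities may be arbitrarily unbalanced. The order of the error cannot be reduced in general. If all components are mutually singular, then $T=n$, $\Lambda=-\frac12\log n$, and the divergence is $\log(n^n/n!)$. When $\Lambda=O(T)$, the theorem says only that both divergences are $O(T)$.

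For the lower bound, we measure how far the responsibilities are from matching the known label counts:

$$
\varepsilon=\sum_is(Y_i)-\mathbf 1 .\tag{4}
$$

Enforcing these counts by tilting the prior amounts to maximizing $w\mapsto\sum_aw_a-\sum_i\log\langle e^w,s(Y_i)\rangle$, the semi-dual of an entropic transport problem. At $w=0$ its gradient is $-\varepsilon$ and its expected Hessian is $-L$; see Mena et al. (2020, proof of Proposition 2). Our test statistic is the maximum of a regularized quadratic model of this function. It is of order at most $T$ under $\mathbb P$, and we show that it is rarely so small when the counts are random. The regularizer $D$ works because it has trace $T$ and still keeps the diagonal of $M^{-1}$ bounded.

For the upper bound, we write the permanent as an integral concentrated near the torus $\{z:|z_a|=1\}$. Only the phases of the coordinates are free there, which accounts for the factor $\frac12$.

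**Corollary 1.** *For every $\delta\ge0$,*

$$
\log\big(1+\chi^2(\mathbb P\|\mathbb Q)\big)\le\frac12\sum_{i\ge2}\log\frac1{1-\lambda_i+\delta}+C(T+\delta n).
$$

At $\delta=0$ this replaces the product in (3) by its square root, at the price of a factor $e^{CT}$. Liang and Han (2026, Theorem 1.5) bound the supremum of $1+\chi^2$ over a family from below by the supremum of $\prod_{i\ge2}(1-\lambda_i^2)^{-1/2}$. Corollary 1 shows that their bound is tight for every family, up to a factor $e^{C\sup T}$.

## 3 Bounding the determinant through the geometry of the family

We give two ways to control the eigenvalues in Corollary 1. Following Liang and Han, let $\mathsf D_k(\mathcal P)$ be the infimum of those $t$ for which the family $\mathcal P$ splits into at most $k$ classes, with $(\int\sqrt{pp'})^2\ge e^{-t}$ for all $p,p'$ in the same class.

**Theorem 2.** *If $P_1,\dots,P_n\in\mathcal P$ and $T\le\tau\le n$, then*

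$$
\log\big(1+\chi^2(\mathbb P\|\mathbb Q)\big)\le\frac12\sum_{1\le k<2\tau}\min\Big\{\mathsf D_k(\mathcal P),\log\frac n\tau\Big\}+C\tau .
$$

Theorem 1.7 of Liang and Han has a remainder of order $\tau\log\log\tau$, with $\tau-1$ the $\chi^2$ capacity of $\mathcal P$. It also has $\log n$ in place of $\log(n/\tau)$.

For planar Gaussians and for the scale family, $\mathsf D_k$ decays like $1/k$, so Theorem 2 still loses a logarithm. These cases need a finer quantity. For a function $\phi$ on the vertices of a finite connected graph, let $N(t)$ be the number of components of the subgraph induced by $\{\phi>t\}$. The *total prominence* of $\phi$ is

$$
\operatorname{Prom}(\phi)=\int_{\mathbb R}(N(t)-1)_+\,dt .
$$

It adds up, over all peaks but the highest, the descent needed to reach a higher peak.

**Proposition 1.** *Let $C_0\ge1$, and take a connected graph on a finite set $\mathcal X$ with degrees at most $C_0$. Let $\xi_x$, $x\in\mathcal X$, be probability measures on the sample space. Suppose that numbers $w_{a,x}\ge0$ satisfy $w_x:=\sum_aw_{a,x}>0$ for every $x$, and that for every $a$,*

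$$
\sum_xw_{a,x}\Big(\xi_x+\sum_{x'\sim x}\xi_{x'}\Big)\le C_0P_a,\qquad \sum_xw_{a,x}\ge\frac1{C_0}.\tag{5}
$$

*Then*

$$
\sum_{i\ge2}\log\frac1{1-\lambda_i}\le\operatorname{Prom}(\log w)+4C_0^2T+|\mathcal X|\log(8C_0^3).
$$

## 4 Sharp rates for Gaussian location and scale families

We now combine these bounds with the lower bound of Theorem 1.

**Theorem 3.** *Let $n$ and $\mu$ exceed a constant depending only on $d$. The suprema of $\mathrm{KL}(\mathbb P\|\mathbb Q)$ and of $\log(1+\chi^2(\mathbb P\|\mathbb Q))$ over $P_1,\dots,P_n\in\mathcal P$ both have the following order, with constants depending only on $d$.*

*(a) For $\mathcal P=\{\mathcal N(\theta,1):|\theta|\le\mu\}$, the order is $\min\{n,\ \mu^2,\ \mu\sqrt{\log(e+n/\mu)}\}$.*

*(b) For $\mathcal P=\{\mathcal N(\theta,I_d):\|\theta\|\le\mu\}$ with $d\ge2$, the order is $\min\{n,\mu^d\}$.*

*(c) For $\mathcal P=\{\mathcal N(0,\sigma^2):|\log\sigma|\le\mu\}$ on the line, the order is $\min\{n,\mu\}$.*

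Taking the supremum over $n$ gives the table in Section 1. For $\chi^2$ and $\mu\le n^{0.99}$, part (a) is due to Liang and Han (2026, Corollary 1.8).

The plane is the delicate case. At each of about $\log\mu$ length scales, a mixture can have peaks whose prominences add up to order $\mu^2$. The proof shows that these scales share one budget, because every closed level curve uses at least $2\pi$ of curvature.

## 5 Application to compound decisions

Fix $\theta_1,\dots,\theta_n\in\mathbb R^d$ and observe independent $X_a\sim\mathcal N(\theta_a,\gamma^{-1}I_d)$. Let $R^{\rm S}(\gamma)$ be the smallest total squared-error risk of a rule that applies one function to each observation separately. Let $R^{\rm PI}(\gamma)$ be the smallest risk of a permutation-equivariant rule. Both rules may depend on the means. Empirical Bayes methods are usually compared with $R^{\rm S}$, although $R^{\rm PI}$ is the benchmark that they cannot beat.

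**Corollary 2.** *With $\Lambda$ and $T$ computed from $P_a=\mathcal N(\theta_a,I_d)$,*

$$
\Big|\int_0^1\big(R^{\rm S}(\gamma)-R^{\rm PI}(\gamma)\big)\,d\gamma-2\Lambda\Big|\le CT .
$$

*The supremum of the integral over $\max_a\|\theta_a\|\le\mu$ has the order given in Theorem 3(a) and (b).*

This determines the gap averaged over the signal-to-noise ratio. It does not give a bound at one fixed value of $\gamma$.

## Appendix A Omitted proofs

Let $V\subset\mathbb R^n$ be the span of the eigenvectors of $A$ with eigenvalue greater than $\frac12$. Write $r=\dim V$, so that $1\le r<2T$. Let $\Pi$ be the orthogonal projection onto $V$, or onto its complexification $V_{\mathbb C}$. Then

$$
\|z-\Pi z\|^2\le2z^*Lz\qquad(z\in\mathbb C^n).\tag{A1}
$$

Let $\Delta$ be the determinant of the quadratic form $M$ restricted to $V$. Put $\kappa_n=\log(n!\,e^n/n^n)=\frac12\log n+O(1)$. By Lemma B1,

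$$
\big|-\tfrac12\log\Delta-\kappa_n-\Lambda\big|\le CT.\tag{A2}
$$

### A.1 Proof of Theorem 1

The middle inequality is Jensen's inequality.

**Lower bound.** Let $\widetilde{\mathbb Q}$ be the law of an i.i.d. sample from $\bar P$ whose size is Poisson with mean $n$. The size equals $n$ with probability $e^{-\kappa_n}$, so

$$
\mathrm{KL}(\mathbb P\|\widetilde{\mathbb Q})=\mathrm{KL}(\mathbb P\|\mathbb Q)+\kappa_n.\tag{A3}
$$

Define $\varepsilon$ by (4) for samples of any size. Let $g$ be the Gaussian vector in $V$ with density $(2\pi)^{-r/2}\Delta^{1/2}e^{-x^\top Mx/2}$, and let $\Sigma$ be its covariance.

Under $\mathbb P$, the vector $\varepsilon$ has the law of $\sum_as(X_a)-\mathbf1$ with independent $X_a\sim P_a$. The mean of $s(X_a)$ is the $a$th column of $A$. Hence $\varepsilon$ is centered, with covariance $A-A^2\preceq L\preceq M$, and

$$
\mathbb E_{\mathbb P}\,\varepsilon^\top\Sigma\varepsilon\le\operatorname{tr}(\Sigma M)=r .
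$$

The Donsker–Varadhan inequality gives

$$
\mathrm{KL}(\mathbb P\|\widetilde{\mathbb Q})\ge-\frac r2-\log\mathbb E_{\widetilde{\mathbb Q}}\,e^{-\varepsilon^\top\Sigma\varepsilon/2}.\tag{A4}
$$

Under $\widetilde{\mathbb Q}$, the vector $\varepsilon+\mathbf 1$ is compound Poisson. Therefore

$$
\big|\mathbb E_{\widetilde{\mathbb Q}}\,e^{i\langle x,\varepsilon\rangle}\big|=e^{-U(x)},\qquad U(x)=\int f\,\big(1-\cos\langle x,s\rangle\big).
$$

Since $e^{-\varepsilon^\top\Sigma\varepsilon/2}=\mathbb E_g\,e^{i\langle g,\varepsilon\rangle}$, the expectation in (A4) is at most $\mathbb E\,e^{-U(g)}$.

We need two properties of $U$. First, $1-\cos t=\frac12|1-e^{it}|^2$ implies

$$
U(x-x')\le2U(x)+2U(x').
$$

Second, let $K=V\cap[-1,1]^n$. If $x\in2K$, then $|\langle x,s\rangle|\le2$, because $s$ is a probability vector. As $1-\cos t\ge t^2/3$ on $[-2,2]$,

$$
U(x)\ge\tfrac13x^\top Ax\ge\tfrac16\|x\|^2\qquad(x\in2K).
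$$

Fix $v\in V$, and let $x_0$ minimize $U$ on the compact set $v+K$. For $x\in v+K$, the two properties give $4U(x)\ge U(x-x_0)\ge\|x-x_0\|^2/6$. Thus

$$
\int_{v+K}e^{-U(x)}\,dx\le(24\pi)^{r/2}.\tag{A5}
$$

By the symmetry of $K$, every $x\in V$ satisfies

$$
\Pr(g\in x+K)=e^{-x^\top Mx/2}\,\mathbb E\big[\cosh(x^\top Mg)\mathbf 1_{g\in K}\big]\ge e^{-x^\top Mx/2}\Pr(g\in K).
$$

We use this to bound the density of $g$, and then apply Fubini's theorem and (A5):

$$
\mathbb E\,e^{-U(g)}\le\frac{(2\pi)^{-r/2}\Delta^{1/2}}{\Pr(g\in K)}\ \mathbb E\int_{g+K}e^{-U(x)}\,dx\le\frac{12^{r/2}\Delta^{1/2}}{\Pr(g\in K)} .
$$

Lemma B3 gives $\Pr(g\in K)\ge e^{-CT}$. So (A4) yields $\mathrm{KL}(\mathbb P\|\widetilde{\mathbb Q})\ge-\frac12\log\Delta-CT$. The lower bound follows from (A2) and (A3).

**Upper bound.** By (3) and (A2), it suffices to prove

$$
e^n\operatorname{per}A\le e^{CT}\Delta^{-1/2}.\tag{A6}
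$$

Let $z$ be a circularly symmetric complex Gaussian vector with $\mathbb Ezz^*=A$. Wick's formula gives $\operatorname{per}A=\mathbb E\prod_a|z_a|^2$. Let $\mathbb T=\{\omega\in\mathbb C^n:|\omega_a|=1\text{ for all }a\}$. For $t\ge0$ we have $t^2\le e^{2(t-1)}=e^{t^2-1-(t-1)^2}$. Hence

$$
e^n\operatorname{per}A\le\mathbb E\exp\big(\|z\|^2-\operatorname{dist}(z,\mathbb T)^2\big).
$$

Write $z=\zeta+\eta$ with $\zeta=\Pi z$. The two parts are orthogonal and independent, and

$$
\operatorname{dist}(z,\mathbb T)^2\ge\tfrac12\operatorname{dist}(z,\mathbb T)^2\ge\tfrac14\operatorname{dist}(\zeta,\mathbb T)^2-\tfrac12\|\eta\|^2 .
$$

The contribution of $\eta$ is

$$
\mathbb E\,e^{3\|\eta\|^2/2}=\prod_{i>r}(1-\tfrac32\lambda_i)^{-1}\le e^{6T}.
$$

In an eigenbasis, $\zeta$ has density $\prod_{i\le r}(\pi\lambda_i)^{-1}e^{-|\zeta_i|^2/\lambda_i}$. Here $\pi\lambda_i\ge1$ and $1/\lambda_i-1\ge1-\lambda_i$. Consequently,

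$$
e^n\operatorname{per}A\le e^{6T}\int_{V_{\mathbb C}}e^{-H(\zeta)/4}\,d\zeta,\qquad H(\zeta)=\zeta^*L\zeta+\operatorname{dist}(\zeta,\mathbb T)^2 .
$$

Let $j\ge1$ be an integer and $u=jT$. If $H(\zeta)\le u$, a nearest point $\omega\in\mathbb T$ satisfies $\|\zeta-\omega\|\le\sqrt u$ and $\omega^*L\omega\le4u$. By Lemma B4, the set $\{H\le u\}$ is therefore covered by $e^{CT}\Delta^{-1/2}$ balls of radius $C\sqrt u$. Each ball meets $V_{\mathbb C}$ in volume at most

$$
\frac{(Cu)^r}{r!}\le e^{CT}j^{2T},
$$

where we used $T^r/r!\le e^T$ and $r<2T$. Summing over the shells $(j-1)T\le H<jT$ gives

$$
\int_{V_{\mathbb C}}e^{-H/4}\le e^{CT}\Delta^{-1/2}\sum_{j\ge1}\big(j^2e^{-(j-1)/4}\big)^T\le e^{CT}\Delta^{-1/2}\Big(\sum_{j\ge1}j^2e^{-(j-1)/4}\Big)^T .
$$

The last step uses $T\ge1$. This proves (A6). ∎

### A.2 Proof of Corollary 1

Suppose first that $\delta\ge1/n$. By Lemma B2,

$$
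\delta\prod_{i\ge2}(1-\lambda_i+\delta)=\det(L+\delta I)\le\det(M+\delta I)\le e^{\delta\operatorname{tr}M^{-1}}\det M\le e^{3\delta n}\det M .
$$

Multiply by $n$, use $n\delta\ge1$, and apply Theorem 1. For $\delta<1/n$, the claim follows from the case $\delta=1/n$, since the sum in the statement decreases in $\delta$ and $T\ge1$. ∎

### A.3 Proof of Theorem 2

Let $k<n$ and $t>\mathsf D_k(\mathcal P)$. Split the labels into at most $k$ classes $I$ as in the definition of $\mathsf D_k$. Let $A^I$ be the overlap matrix of $(P_a)_{a\in I}$. By Cauchy–Schwarz,

$$
A^I_{ab}=\int\frac{p_ap_b}{\sum_{a'\in I}p_{a'}}\ge\frac{(\int\sqrt{p_ap_b})^2}{|I|}\ge\frac{e^{-t}}{|I|}.
$$

Suppose $u$ sums to zero on every class. Allowing a different function $\psi$ for each class can only lower the minimum in (2), so

$$
u^\top Lu\ge\sum_I\frac12\sum_{a,b\in I}A^I_{ab}(u_a-u_b)^2\ge e^{-t}\|u\|^2 .
$$

Such vectors form a subspace of codimension at most $k$. The Courant–Fischer theorem gives $1-\lambda_{k+1}\ge e^{-\mathsf D_k(\mathcal P)}$. (The case $k=1$ is the spectral gap bound of Han and Niles-Weed.)

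Now apply Corollary 1 with $\delta=\tau/n$. A term with $2\le i\le r$ is at most $\min\{\mathsf D_{i-1},\log(n/\tau)\}$. A term with $i>r$ is at most $2\lambda_i$, and these add up to at most $2T$. ∎

### A.4 Proof of Proposition 1

For $h\in\mathbb R^{\mathcal X}$, define

$$
\|h\|_w^2=\sum_xw_xh_x^2,\qquad\mathcal E(h)=\sum_{\{x,x'\}\text{ edge}}\min(w_x,w_{x'})(h_x-h_{x'})^2 .
$$

Let $0=\beta_1<\beta_2\le\dots\le\beta_{|\mathcal X|}$ be the eigenvalues of $\mathcal E$ relative to $\|\cdot\|_w^2$. The degree bound gives $\beta_i\le2C_0$.

We first compare the two spectra. Given $u\in\mathbb R^n$, set $h_x=\int\langle u,s\rangle\,d\xi_x$, which is linear in $u$. By Jensen's inequality, (5) and (2),

$$
\sum_{a,x}w_{a,x}\Big[(u_a-h_x)^2+\sum_{x'\sim x}(u_a-h_{x'})^2\Big]\le C_0\,u^\top Lu .
$$

Together with the degree bound and the second condition in (5), this implies

$$
\mathcal E(h)\le2C_0^2\,u^\top Lu,\qquad\|u\|^2\le2C_0^2\,u^\top Lu+2C_0\|h\|_w^2 .
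$$

Suppose that $1-\lambda_i\le1/(4C_0^2)$. On the span of the first $i$ eigenvectors of $A$ we get

$$
\|u\|^2\le4C_0\|h\|_w^2,\qquad \mathcal E(h)\le8C_0^3(1-\lambda_i)\|h\|_w^2 .
$$

So $u\mapsto h$ is injective on this span. It follows that $i\le|\mathcal X|$ and $\beta_i\le8C_0^3(1-\lambda_i)$. For every other $i$, we have $-\log(1-\lambda_i)\le\lambda_i/(1-\lambda_i)\le4C_0^2\lambda_i$. Since each $\log(8C_0^3/\beta_i)$ is nonnegative,

$$
\sum_{i\ge2}\log\frac1{1-\lambda_i}\le4C_0^2T+|\mathcal X|\log(8C_0^3)-\sum_{i\ge2}\log\beta_i .
$$

It remains to bound the last sum. The weighted matrix-tree theorem states that

$$
\prod_{i\ge2}\beta_i=\frac{\sum_xw_x}{\prod_xw_x}\sum_{\mathcal T}\prod_{\{x,x'\}\in\mathcal T}\min(w_x,w_{x'}),
$$

where $\mathcal T$ ranges over spanning trees. Put $\phi=\log w$, and give the edge $\{x,x'\}$ the height $\min(\phi_x,\phi_{x'})$. Build $\mathcal T$ greedily, scanning the edges in decreasing order of height. For every $t$, this tree has exactly $|\{\phi>t\}|-N(t)$ edges of height greater than $t$. Keeping only this tree gives

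$$
-\sum_{i\ge2}\log\beta_i\le\sum_x\phi_x-\max\phi-\sum_{e\in\mathcal T}\operatorname{height}(e)=\int_{-\infty}^{\max\phi}(N(t)-1)\,dt=\operatorname{Prom}(\phi).
$$

The first equality compares two lists of $|\mathcal X|-1$ numbers by counting how many exceed each level $t$. ∎

### A.5 Proof of Theorem 3

It suffices to bound $\log(1+\chi^2)$ from above and $\mathrm{KL}$ from below. The upper bound $n$ was noted after (3). For location families, (1) gives $T\le C_d\mu^d$.

**Upper bound for $d\ne2$.** Two components satisfy $(\int\sqrt{pp'})^2=e^{-\|\theta-\theta'\|^2/4}$. Partitioning into cubes gives $\mathsf D_k\le C_d\mu^2k^{-2/d}$. Apply Theorem 2 with $\tau=\min\{n,C_d\mu^d\}$.

For $d\ge3$, the sum is at most $C_d\mu^2\tau^{1-2/d}\le C_d\mu^d$. For $d=1$, put $\ell_*=\log(e+n/\mu)$. The sum is then at most

$$
\sum_{k\ge1}\min\{C\mu^2/k^2,\ell_*\}\le C\min\{\mu^2,\mu\sqrt{\ell_*}\}.
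$$

**Upper bound for $d=2$.** Let $m=\lceil\mu\rceil$ and $\mathcal X=\mathbb Z^2\cap[-m,m]^2$. Join distinct vertices at $\ell_\infty$ distance at most $2$. Let $\xi_x$ be uniform on the unit square centered at $x$, and set $w_{a,x}=e^{-\|x-\theta_a\|^2}$.

Some vertex is within distance $1$ of $\theta_a$, which gives the second condition in (5). At almost every point $y$, at most $25$ vertices $x$ contribute to the left side of the first condition. Each has $\|x-y\|\le4$, and so $w_{a,x}\le e^{16}e^{-\|y-\theta_a\|^2/2}$. Thus (5) holds with an absolute constant $C_0$.

By Proposition 1 and Corollary 1, it remains to prove $\operatorname{Prom}(\phi|_{\mathcal X})\le C\mu^2$, where

$$
\phi(x)=\log\sum_ae^{-\|x-\theta_a\|^2}\qquad(x\in\mathbb R^2).
$$

The function $F(x)=\phi(x)+\|x\|^2$ is a log-sum-exp of affine functions. It is smooth and convex, and $\|\nabla F\|\le2\mu$.

*Step 1: from the grid to the plane.* Let $\widetilde N(t)$ be the number of components of the open set $\{x\in\mathbb R^2:\phi(x)>t\}$. We claim that

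$$
N(t-\tfrac12)\le\widetilde N(t)+\big|\{x\in\mathcal X:t-\tfrac12<\phi(x)\le t\}\big|.\tag{A7}
$$

Suppose that $x,x'\in\mathcal X$ are joined by a path on which $\phi>t$. Projection onto $[-m,m]^2$ does not increase the distance to any $\theta_a$, so we may assume that the path stays in this square.

Consider a closed grid cell containing a point $y$ of the path. Write $y$ as the mean of a random corner $X$ of the cell. Then $\mathbb E\|X\|^2-\|y\|^2\le\frac12$, and convexity of $F$ gives $\mathbb E\phi(X)\ge\phi(y)-\frac12$. So the cell has a corner with $\phi>t-\frac12$.

Corners of intersecting cells are equal or adjacent in our graph. Hence $x$ and $x'$ are connected in the subgraph induced by $\{\phi>t-\frac12\}$. It follows that at most $\widetilde N(t)$ components of this subgraph contain a vertex with $\phi>t$. Every other component contains a vertex counted by the last term of (A7). This proves the claim.

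Let $t_0=\log n-9m^2$. Since $\phi\ge t_0$ on $\mathcal X$, we have $N(t)=1$ for $t<t_0$. Integrating (A7) gives

$$
\operatorname{Prom}(\phi|_{\mathcal X})\le\frac{|\mathcal X|}2+\int_{t_0}^\infty\widetilde N(t)\,dt .
$$

*Step 2: counting level curves.* The set $\{\phi\ge t_0\}$ lies in the disc $B$ of radius $4m$ centered at the origin. By Sard's theorem, almost every $t>t_0$ is a regular value. For such $t$, the set $\{\phi=t\}$ is a disjoint union of at least $\widetilde N(t)$ smooth closed curves.

Each closed curve has total absolute curvature at least $2\pi$. The curvature of a level curve is at most $\|\nabla^2\phi\|_{\rm op}/\|\nabla\phi\|$ in absolute value. The coarea formula therefore gives

$$
2\pi\int_{t_0}^\infty\widetilde N(t)\,dt\le\int_B\|\nabla^2\phi\|_{\rm op}\le\int_B\big(\operatorname{tr}\nabla^2F+2\big)\le2\mu\cdot8\pi m+32\pi m^2 .
$$

The second step uses $\nabla^2F\succeq0$, and the third is the divergence theorem. Hence $\operatorname{Prom}(\phi|_{\mathcal X})\le C\mu^2$.

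**Upper bound for the scale family.** Replacing an observation by the logarithm of its absolute value leaves $A$ unchanged. The densities become $q(y-\theta_a)$, where

$$
\theta_a=\log\sigma_a,\qquad q(v)=\sqrt{2/\pi}\,\exp(v-e^{2v}/2).
$$

Since $q$ is bounded and unimodal, (1) gives $T\le C\mu$.

Let $\mathcal X$ be the path on the integers from $-\lceil\mu\rceil$ to $\lfloor\max_a\theta_a\rfloor$. Let $\xi_x$ be uniform on $[x-\frac12,x+\frac12]$, and set $w_{a,x}=e^{x-\theta_a}\mathbf 1\{x\le\theta_a\}$. The first condition in (5) holds because $q(v)\ge ce^v$ for $v\le\frac32$. The second follows by taking $x=\lfloor\theta_a\rfloor$.

We have $0<w_{x+1}\le e\,w_x$ along every edge. Every component of $\{\log w>t\}$ other than the leftmost begins with an upcrossing of the level $t$. Therefore

$$
\operatorname{Prom}(\log w)\le\sum_x(\log w_{x+1}-\log w_x)_+\le|\mathcal X|\le C\mu .
$$

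Proposition 1 and Corollary 1 complete the upper bound.

**Lower bounds.** We use Lemma B5 and its constant $\ell_0$. For $\ell\ge1$, Gaussian means at pairwise distance at least $C_d\sqrt\ell$ are identified by the nearest-mean rule with error at most $e^{-\ell}$. The ball of radius $\mu$ contains at least $c_d(\mu/\sqrt\ell)^d$ such means, with $c_d\le1$. Take

$$
\ell=\ell_0,\qquad k=\big\lfloor\min\{c_d(\mu/\sqrt{\ell_0})^d,\ ne^{-\ell_0}\}\big\rfloor .
$$

Then $k\ge2$ for large $n$ and $\mu$, and Lemma B5 gives a lower bound of order $\min\{n,\mu^d\}$. This proves (b). The same argument, with log-scales spaced by a large constant, proves (c).

For (a), the bound just obtained suffices whenever $\min\{\mu^2,\ell_*\}$ is at most a fixed constant. Otherwise we may take

$$
\ell=\min\{c_1^2\mu^2/4,\ \ell_*/2\}\ge\ell_0,\qquad k=\lfloor c_1\mu/\sqrt\ell\rfloor\ge2 .
$$

Since $n/\mu=e^{\ell_*}-e\ge e^{\ell_*/2}$, we have $k\le\mu\le ne^{-\ell}$. Lemma B5 gives

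$$
\mathrm{KL}(\mathbb P\|\mathbb Q)\ge c\mu\sqrt\ell\ge c\min\{\mu^2,\mu\sqrt{\ell_*}\}.\qquad∎
$$

### A.6 Proof of Corollary 2

Let $\vartheta$ be a uniformly random permutation of the means, and let $Y_i\sim\mathcal N(\vartheta_i,\gamma^{-1}I_d)$ be conditionally independent. Averaging the risk over permutations gives (Greenshtein and Ritov, 2009)

$$
R^{\rm S}(\gamma)=\sum_i\mathbb E\|\vartheta_i-\mathbb E[\vartheta_i|Y_i]\|^2,\qquad R^{\rm PI}(\gamma)=\sum_i\mathbb E\|\vartheta_i-\mathbb E[\vartheta_i|Y]\|^2 .
$$

In a Gaussian channel, the derivative of the mutual information in $\gamma$ is half the minimum mean squared error (Guo, Shamai and Verdú, 2005). With the informations evaluated at $\gamma=1$,

$$
\frac12\int_0^1(R^{\rm S}-R^{\rm PI})\,d\gamma=\sum_iI(\vartheta_i;Y_i)-I(\vartheta;Y)=\mathrm{KL}(\mathbb P\|\mathbb Q).
$$

The last equality holds because the $Y_i$ are conditionally independent and $\mathbb Q$ is the product of their marginals. Now apply Theorems 1 and 3. ∎

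## Appendix B Technical results

### B.1 Intermediate results for Theorem 1

**Lemma B1.** *We have $e^{-2T}\le\det M/\Delta\le e^T$.*

*Proof.* The ratio is the determinant of the Schur complement, which is the form $x\mapsto\min_{v\in V}(x+v)^\top M(x+v)$ on $V^\perp$. This form is at least $x^\top Lx$, because $M\succeq L$ and $L$ preserves $V$ and $V^\perp$. It is at most $x^\top(I+D)x$. Its determinant thus lies between $\prod_{i>r}(1-\lambda_i)\ge e^{-2T}$ and $e^{\operatorname{tr}D}=e^T$. ∎

**Lemma B2.** *For every $a$, $(M^{-1})_{aa}\le3$.*

*Proof.* Let $R=(I+D)^{-1}$. The matrix $R^{1/2}AR^{1/2}$ is positive semidefinite with norm less than one. Since $M=R^{-1}-A$, we have

$$
M^{-1}=\sum_{t\ge0}R(AR)^t,
$$

and the numbers $\alpha_t=(R(AR)^t)_{aa}$ are nonnegative and nonincreasing, with $\alpha_0\le1$.

Let $v_t=R(AR)^te_a$, a vector with nonnegative entries, and let $m_t=\mathbf1^\top(I+D)v_t$. Then $m_0=1$ and $m_{t+1}=\mathbf1^\top Av_t=\mathbf1^\top v_t$. In particular,

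$$
\mathbf1^\top Dv_t=m_t-m_{t+1},\qquad\mathbf1^\top v_t\le1 .
$$

Using $A_{bb'}\le\sqrt{A_{bb}A_{b'b'}}$ and Cauchy–Schwarz,

$$
\alpha_{2t+1}=v_t^\top Av_t\le\Big(\sum_bv_t(b)\sqrt{A_{bb}}\Big)^2\le(\mathbf1^\top v_t)(\mathbf1^\top Dv_t)\le m_t-m_{t+1}.
$$

Hence $\sum_t\alpha_t\le\alpha_0+2\sum_t\alpha_{2t+1}\le3$. ∎

**Lemma B3.** *The Gaussian vector $g$ of Section A.1 satisfies $\Pr(\|g\|_\infty\le1)\ge e^{-CT}$.*

*Proof.* By Lemma B2,

$$
\mathbb Eg_a^2=\sup_{x\in V}(2x_a-x^\top Mx)\le(M^{-1})_{aa}\le3 .
$$

Define the pseudometric $\rho(a,b)=(\mathbb E(g_a-g_b)^2)^{1/2}$. By (2),

$$
\frac12\sum_{a,b}A_{ab}\,\rho(a,b)^2=\mathbb E\,g^\top Lg\le r\le2T.\tag{B1}
$$

We first bound its packing numbers. Let $0<\delta\le1$, and let $a_1,\dots,a_k$ have pairwise distances greater than $\delta$. The vectors

$$
u_i(b)=\big(1-2\rho(b,a_i)/\delta\big)_+
$$

have disjoint supports and norms at least one. For any $a,b$, at most two of them take different values at $a$ and $b$. Therefore $\sum_i(u_i(a)-u_i(b))^2\le8\rho(a,b)^2/\delta^2$, and (B1) gives $\sum_iu_i^\top Lu_i\le16T/\delta^2$. The normalized vectors $\hat u_i$ are orthonormal, so

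$$
k=\sum_i\hat u_i^\top A\hat u_i+\sum_i\hat u_i^\top L\hat u_i\le T+\frac{16T}{\delta^2}\le\frac{17T}{\delta^2}.
$$

For each $j\ge0$, choose a $2^{-j}$-net $S_j$ with $|S_j|\le17\cdot4^jT$. Stop at a level where every label is at distance zero from the net. For $j\ge1$, link each $b\in S_j$ to a point $b'\in S_{j-1}$ with $\rho(b,b')\le2^{1-j}$. Consider the constraints

$$
|g_b|\le\tfrac14\quad(b\in S_0),\qquad|g_b-g_{b'}|\le\tfrac14\big(\tfrac34\big)^j\quad(b\in S_j,\ j\ge1).
$$

Summing along the links shows that they imply $\|g\|_\infty\le1$. At level $j$, each threshold is at least $\frac18(\frac32)^j$ standard deviations.

Šidák's (1967) inequality states that centered jointly Gaussian variables satisfy $\Pr(|Z_i|\le t_i\text{ for all }i)\ge\prod_i\Pr(|Z_i|\le t_i)$. With $Z$ standard normal, it gives

$$
\log\Pr(\|g\|_\infty\le1)\ge17T\sum_{j\ge0}4^j\log\Pr\Big(|Z|\le\tfrac18\big(\tfrac32\big)^j\Big)\ge-CT .\qquad∎
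$$

**Lemma B4.** *For $u\ge T$, the set $\Omega=\{\omega\in\mathbb T:\omega^*L\omega\le u\}$ is covered by at most $e^{CT}\Delta^{-1/2}$ Euclidean balls of radius $C\sqrt u$.*

*Proof.* Let

$$
W=\{z\in\mathbb C^n:\|z\|_\infty\le1,\ z^*Lz\le u\}\supset\Omega .
$$

The set $\Pi W$ is compact, convex and symmetric, and has real dimension at most $2r$. By the usual volume argument, it is covered by $17^{2r}$ translates of $\frac18\Pi W$. This splits $\Omega$ into at most $e^{CT}$ classes, and it suffices to cover one class. Fix an element $\omega^0$ of it.

For any $\omega$ in the class, there is $z\in W$ with $\Pi(\omega-\omega^0-z/4)=0$. By (A1),

$$
\|\omega-\omega^0-z/4\|^2\le2(9/4)^2u\le11u .
$$

Since $\|z/4\|_\infty\le\frac14$, at most $176u$ coordinates satisfy $|\omega_a-\omega_a^0|>\frac12$.

Put $\sigma_a=\omega_a\overline{\omega_a^0}$ and $x(\omega)=\operatorname{Im}\sigma\in[-1,1]^n$. On the arc $\{|\sigma|=1,\ |\sigma-1|\le\frac12\}$, the distance between two points is at most twice the difference of their imaginary parts. So any $\omega,\omega'$ in the class satisfy

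$$
\|\omega-\omega'\|^2\le4\|x(\omega)-x(\omega')\|^2+Cu.\tag{B2}
$$

Next, $|\sigma_a-\sigma_b|\le|\omega_a-\omega_b|+|\omega_a^0-\omega_b^0|$. By (2), the vector $x=x(\omega)$ satisfies $x^\top Lx\le4u$. Also $x^\top Dx\le T\le u$. Write $\|x\|_M=(x^\top Mx)^{1/2}$. From (A1) and $M\preceq2I$ we obtain

$$
\|x-\Pi x\|\le\sqrt{8u},\qquad\|\Pi x\|_M\le\sqrt{5u}+4\sqrt u\le7\sqrt u .
$$

Take a maximal subset of $\{v\in V:\|v\|_M\le7\sqrt u\}$ that is $\sqrt u$-separated in Euclidean distance. The open balls in $V$ of radius $\sqrt u/2$ around its points are disjoint and lie in $\{\|v\|_M\le8\sqrt u\}$. Comparing volumes, the subset has at most $16^r\Delta^{-1/2}$ points. Every $x(\omega)$ is within $4\sqrt u$ of one of them, and (B2) completes the proof. ∎

### B.2 An intermediate result for Theorem 3

**Lemma B5.** *There is an absolute constant $\ell_0\ge1$ with the following property. Let $\ell\ge\ell_0$ and $2\le k\le ne^{-\ell}$. Suppose $\mathcal P$ contains $k$ distributions that some test identifies from one observation, with error probability at most $e^{-\ell}$ under each. Then some $P_1,\dots,P_n\in\mathcal P$ satisfy $\mathrm{KL}(\mathbb P\|\mathbb Q)\ge k\ell/8$.*

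*Proof.* Split the labels into $k$ groups $I$, each of size at least $n/(2k)$, and assign one of the distributions to each group. Then $A$ has rank at most $k$, so $T\le k$.

In (2), take $u=\mathbf1_I$, and let $\psi$ be the indicator that the test outputs $I$. Summing over the groups gives $\sum_I\mathbf1_I^\top L\mathbf1_I\le2ne^{-\ell}$. The trace of $M$ restricted to $G=\operatorname{span}\{\mathbf1_I\}$ is therefore at most

$$
\frac{2k}n\big(2ne^{-\ell}+T\big)\le6ke^{-\ell}.
$$

Decompose $\mathbb R^n$ into the span of $\mathbf1$, its orthogonal complement in $G$, and $G^\perp$. By Fischer's inequality, $\det M$ is at most the product of the determinants of the three diagonal blocks.

The first determinant is $T/n$. The second is at most $(12e^{-\ell})^{k-1}$, by the trace bound and the arithmetic–geometric mean inequality. The third is at most $e^T$, since $M\preceq I+D$. Hence

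$$
n\det M\le ke^k(12e^{-\ell})^{k-1}.
$$

Theorem 1 gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\ge k\ell/4-Ck$, which is at least $k\ell/8$ once $\ell_0$ is large enough. ∎
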